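# Certifying External Validity by Design: Efficiency Without Nuisance Rates and the Exact Worst-case Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finding extends to every subpopulation of size $\alpha$ when the worst-case treatment effect (WTE) has the right sign. Existing intervals for the WTE need a rapidly converging estimate of the conditional average treatment effect (CATE). We show that a trial that chooses whom to enroll needs no such estimate. We construct a sequential design whose intervals are uniformly asymptotically valid over all bounded CATE functions, whatever learner is used. If the CATE has a positive density at the relevant quantile and the learner is consistent, at any rate, the estimator is efficient. With homoscedastic outcomes its variance is then that of the best estimator of the average effect, for every $\alpha$. The design is also asymptotically minimax. Over a Hölder class of smoothness $\beta\ge0$ in dimension $d$, with outcome standard deviations at most $\bar\sigma_0,\bar\sigma_1$, the smallest asymptotic variance any sequential trial can guarantee is
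$$\frac{(\bar\sigma_0+\bar\sigma_1)^2}{\sqrt{2\pi e}}\cdot\frac{1-\alpha}{\alpha}\cdot\frac{d}{2\beta+d}\cdot\frac{\log n}{n}.$$

## 1 Introduction

A trial is run on one population and its conclusion is applied to others. Jeong and Namkoong (2020) guard against this with $\mathrm{WTE}_\alpha$, the least favorable average effect over subpopulations making up at least a fraction $\alpha$ of the study population. They give an efficient estimator and ask how many participants an externally valid finding requires. Their answer assumes that the CATE is estimated uniformly at rate $o(n^{-1/3})$, and they note that their estimator is not doubly robust.

To see what is at stake, suppose a drug harms a group defined jointly by age, income and comorbidity, and the fitted model misses the interaction. The estimator then evaluates the drug on the wrong group. It can report, with a narrow interval, that no sizable group is harmed. Randomizing treatment does not prevent this.

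We remove this dependence on the learner by design. Unlabeled covariates are often plentiful, so we let the trial choose the covariate profile of each participant. A small part of the budget measures what the learner has missed (Section 2). The resulting intervals are valid for every learner and, under a density condition, efficient for every consistent one (Section 3). To first order, external validity then requires no more participants than the average treatment effect (ATE).

The density condition fails when effects are tied or nearly tied, for instance when they are homogeneous. We therefore also solve the worst-case problem exactly, over all sequential designs (Section 4). This gives a power calculation that assumes nothing about the distribution of effects. Its constant comes from a simple rule: *keep enrolling from a profile while its $t$-statistic exceeds one*.

**Related work.** Under i.i.d. sampling, Kallus (2023) weakens the rate requirement to $o(n^{-1/4})$. With a misspecified CATE, his estimator can still refute external validity but cannot certify it. Inference on optimal policy values uses similar rates (Chen, Chen and Gao, 2025; Whitehouse et al., 2025). Without control of the design, tail functionals such as the $L_1$ norm have polynomially slower minimax rates (Lepski, Nemirovski and Spokoiny, 1999; Han, Jiao and Mukherjee, 2020).

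The closest techniques come from nested simulation. Under density assumptions, antithetic multilevel Monte Carlo estimates tail averages at the root-$n$ order (Bujok, Hambly and Reisinger, 2015; Giles and Haji-Ali, 2019). We use that construction and its unbiased version (Blanchet and Glynn, 2015). Our audit is an elimination scheme like that of Wang et al. (2022). Dropping unpromising units early, and bounding information one unit at a time, appear in Lee and Valiant (2021). The preprint arXiv:2612.50848 gives order bounds for adaptive nested estimation with convex penalties. Sampling in proportion to predicted noise is Neyman allocation; see Zrnic and Candès (2024). The critical role of the boundary $\sqrt t$ for Brownian motion goes back to Breiman (1967) and Shepp (1967).

To our knowledge, efficiency together with learner-free validity is new, as is the exact minimax variance.

## 2 Approach

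Let $X\sim P_X$ on $[0,1]^d$, where $P_X$ has a bounded density. Let $\mu_z(x)$ and $\sigma_z(x)$ be the conditional mean and standard deviation of the potential outcome $Y(z)$. Write $\tau=\mu_1-\mu_0$, let $G$ be the law of $\tau(X)$, and let $q$ be its $(1-\alpha)$-quantile. We fix $\alpha\in(0,1)$, regard negative effects as desirable, and set
$$\mathrm{WTE}_\alpha=\sup\{E_Q\tau(X): Q\text{ a probability},\ Q\le P_X/\alpha\}.$$

**Lemma 1** (Rockafellar and Uryasev, 2000; Jeong and Namkoong, 2020). *The convex function $\Psi(\eta)=\alpha\eta+E(\tau(X)-\eta)_+$ is minimized at $q$, with minimum $\alpha\,\mathrm{WTE}_\alpha$.*

**Assumption 1 (sequential enrollment).** The analyst knows $P_X$. At each of at most $n$ steps she chooses $(X_i,Z_i)$ using past data and external randomness. She then observes a new outcome $Y_i$ from the law of $Y(Z_i)$ given $X=X_i$. Profiles may be repeated.

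**Assumption 2 (the class $\mathcal P_\beta$).** For known $\bar\sigma_0,\bar\sigma_1>0$ and $R\ge\max(1,2\bar\sigma_0,2\bar\sigma_1)$, we have $|\mu_z|\le R$ and $\sigma_z\le\bar\sigma_z$, and conditional fourth central moments are at most $R^4$. If $\beta>0$, the Hölder-$\beta$ norm of $\tau$ is at most $R$. If $\beta=0$, then $\tau$ is only measurable.

Given a threshold $\eta$ and an estimate $\hat\tau$, let $\theta=\tau-\eta$, $S=\{\hat\tau>\eta\}$ and $\vartheta=(1-2\cdot1_S)\theta$. Then
$$\Psi(\eta)=\alpha\eta+E(\hat\tau-\eta)_++E[1_S(\tau-\hat\tau)]+E\vartheta_+. \tag{1}$$
The augmented estimator of Jeong and Namkoong targets the first three terms. The last is the *regret* from selecting the wrong subpopulation, and rate assumptions serve to make it $o(n^{-1/2})$. We estimate it instead. If the misclassified fraction vanishes, however slowly, the regret can be estimated to within $o(n^{-1/2})$ from $o(n)$ participants.

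Put $\bar\sigma=\bar\sigma_0+\bar\sigma_1$ and
$$s_n^2=V\frac{\log n}{n},\qquad V=\frac{\bar\sigma^2}{\sqrt{2\pi e}}\cdot\frac{1-\alpha}{\alpha}\cdot\frac d{2\beta+d}.$$

**Algorithm 1.**

1. **Learn.** Train any learner on at most $n^{0.9}$ participants. It returns functions $\hat\mu_z\in[-R,R]$ and $\hat\sigma_z\in[1/R,R]$. Let $\hat\tau=\hat\mu_1-\hat\mu_0$.
2. **Audit.** With at most $n^{0.9}$ participants, find a threshold $\eta$, a bound $K$ on the concentration of $G$ near $\eta$, and a bound $\rho$ on the misclassified fraction (Appendix A). Let $\nu=K\rho^{1/3}$.
3. **Estimate.** If the audit finishes with $K\le\log n$ and $\nu\le1/4$, use at most $\sqrt\nu\,n$ participants to form a regret estimate $\bar H$ (Appendix A). Draw $n'=\lfloor n-\sqrt\nu\,n-2n^{0.9}\rfloor$ values $(X_i,Z_i)$ from the law $1_S(x)\hat\sigma_z(x)P_X(dx)/\hat c$, where $\hat c$ normalizes it. Set
$$W_i=\hat c\,(2Z_i-1)\frac{Y_i-\hat\mu_{Z_i}(X_i)}{\hat\sigma_{Z_i}(X_i)},$$
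or $W_i=0$ if $\hat c=0$. With $C_2$ from (4), return
$$\hat\omega=\eta+\frac{E(\hat\tau-\eta)_++\bar W+\bar H}{\alpha},\qquad \hat s^2=\min\Big\{s_n^2,\ \frac{\widehat{\mathrm{Var}}(W)}{\alpha^2n'}+\frac{C_2\sqrt\nu}{\alpha^2n}\Big\}.$$
4. **Otherwise, screen.** Spend the remaining budget on the design of Appendix C. Return its estimate and $\hat s=s_n$.

## 3 Asymptotics

The next two assumptions are needed only for efficiency.

**Assumption 3.** The distribution function of $\tau(X)$ has a finite positive derivative at $q$.

**Assumption 4.** $\|\hat\mu_z-\mu_z\|_{L^2(P_X)}+\|\hat\sigma_z-\sigma_z\|_{L^2(P_X)}\to0$ in probability for $z=0,1$.

By Stone (1977), a clipped nearest-neighbor learner satisfies Assumption 4 at every $P\in\mathcal P_0$ with $\sigma_z\ge1/R$. Let $\Phi$ be the standard normal distribution function, and define
$$\sigma_\star=E[\sigma_0(X)+\sigma_1(X)\mid\tau(X)>q].$$

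**Theorem 1.** *For every $\beta\ge0$ and every learner, Algorithm 1 uses at most $n$ participants and has the following properties.*

*(a) Validity. For every $z>0$ and either sign,*
$$\limsup_n\sup_{P\in\mathcal P_\beta}P\big(\pm(\hat\omega-\mathrm{WTE}_\alpha)>z\hat s\big)\le1-\Phi(z).$$

*(b) Worst-case width. Always $\hat s\le s_n$.*

*(c) Efficiency. At any $P\in\mathcal P_\beta$ satisfying Assumptions 3 and 4,*
$$\sqrt n(\hat\omega-\mathrm{WTE}_\alpha)\Rightarrow N(0,\sigma_\star^2),\qquad\sqrt n\,\hat s\to\sigma_\star\text{ in probability}.$$

Taking $\beta=0$ gives valid and efficient inference with no smoothness and no nuisance rate. By Cauchy–Schwarz, the i.i.d. efficiency bound of Jeong and Namkoong is at least $\sigma_\star^2/\alpha$. With homoscedastic outcomes, $\sigma_\star^2=(\sigma_0+\sigma_1)^2$, which is the optimal variance for the ATE when $P_X$ is known.

### Sketch of proof for Theorem 1

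Part I (Appendix A) shows that the audit's bounds hold for every $P$, and that they make the regret cheap to estimate.

Parts II and III analyze step 4. We split $\theta_+$ into contributions from about $\log n$ scales. Part II (Appendix B) builds an exactly unbiased *probe* for one scale. It screens with the $t$-statistic and corrects for selection by repeating the screen. Part III (Appendix C) allocates probes across scales and signs, so that no distribution of effects makes both variance and cost large. $\diamond$

## 4 Efficiency bounds

Neither $s_n$ nor $\sigma_\star$ can be improved. Let $z_a=\Phi^{-1}(1-a)$ and $\mathcal N\sim N(0,1)$. A *loss* is a continuous even function $l\ge0$ that is nondecreasing on $[0,\infty)$.

**Theorem 2.** *Consider any sequence of designs satisfying Assumption 1.*

*(a) For every estimator and loss,*
$$\liminf_n\sup_{P\in\mathcal P_\beta}E\,l\big((\hat\omega-\mathrm{WTE}_\alpha)/s_n\big)\ge E\,l(\mathcal N).$$

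*(b) Suppose a test of $\mathrm{WTE}_\alpha\ge0$ has asymptotic size at most $a$ over $\mathcal P_\beta$. For $h>0$, its worst-case power against $\mathrm{WTE}_\alpha\le-hs_n$ is at most $\Phi(h-z_a)+o(1)$.*

*(c) Let $P$ have Gaussian outcomes and satisfy Assumption 3. Obtain $P_h$ by adding $(2z-1)hn^{-1/2}\sigma_z1\{\tau>q\}$ to $\mu_z$. Then, for every estimator and loss,*
$$\sup_{F\text{ finite}}\liminf_n\max_{h\in F}E_{P_h}l\big(\sqrt n(\hat\omega-\mathrm{WTE}_\alpha(P_h))\big)\ge E\,l(\sigma_\star\mathcal N).$$

The proof is in Appendix D. Theorem 1 attains (a) for every bounded loss.

The two theorems give an exact power calculation. For $a,b\in(0,1/2)$, let $n^\star(\epsilon)$ be the smallest budget for which some design and test have size at most $a$ and power at least $1-b$ against $\mathrm{WTE}_\alpha\le-\epsilon$, uniformly over $\mathcal P_\beta$.

**Corollary 1.** *As $\epsilon\to0$,*
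$$n^\star(\epsilon)\sim2V(z_a+z_b)^2\,\epsilon^{-2}\log(1/\epsilon).$$

*Proof.* Fix a small $\xi>0$. If $\epsilon\ge(z_a+z_b+2\xi)s_n$, rejecting when $\hat\omega<-(z_a+\xi)s_n$ succeeds for large $n$, by Theorem 1. If $\epsilon\le(z_a+z_b-\xi)s_n$, no test succeeds for large $n$, by Theorem 2(b). Solve for $n$ and let $\xi\to0$. ∎

At size 5% and power 80% this reads
$$n^\star(\epsilon)\approx3.0\cdot\frac{1-\alpha}{\alpha}\cdot\frac d{2\beta+d}\cdot\frac{\bar\sigma^2\log(1/\epsilon)}{\epsilon^2}.$$
Dimension and smoothness enter only through a factor that is at most one.

## 5 Discussion

The factor $1/\alpha$ and the logarithm are costs of near-ties at the quantile. Both disappear under Assumptions 3 and 4, and the analyst need not know whether those assumptions hold.

Appendices B–D also apply to the value of optimal treatment, $E\tau(X)_+$. Take $\eta=0$ and $\alpha=1/2$, for which (10) holds without the mass bounds (8). The minimax variance is then $s_n^2/4$.

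Our results require control of enrollment, so they do not cover observational studies. Repeating a profile exactly is an idealization of recruiting from a fine stratum. When $\beta=0$, the proofs of Theorem 1(a,b) hold on any covariate space, including any set of strata. The registry size needed in practice remains open. The results are asymptotic, and step 4 is tuned for the proof and approaches its constant slowly.

## References

- Blanchet, J. and Glynn, P. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.
- Breiman, L. (1967). First exit times from a square root boundary. *Fifth Berkeley Symposium*.
- Bujok, K., Hambly, B. and Reisinger, C. (2015). Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodol. Comput. Appl. Probab.*
- Chen, X., Chen, Z. and Gao, W. (2025). arXiv:2510.25607.
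- Giles, M. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. arXiv:1802.05016.
- Han, Y., Jiao, J. and Mukherjee, R. (2020). arXiv:1710.03863.
- Jeong, S. and Namkoong, H. (2020). Assessing external validity over worst-case subpopulations. arXiv:2007.02411.
- Kallus, N. (2023). Treatment effect risk: bounds and inference. arXiv:2201.05893.
- Lee, J. and Valiant, P. (2021). Uncertainty about uncertainty. *SODA*.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- McLeish, D. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.*
- Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk*.
- Shepp, L. (1967). A first passage problem for the Wiener process. *Ann. Math. Statist.*
- Stone, C. (1977). Consistent nonparametric regression. *Ann. Statist.*
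- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*.
- Wang, Y., Baharav, T., Han, Y., Jiao, J. and Tse, D. (2022). arXiv:2211.01743.
- *Where curvature matters in adaptive estimation of nested expectations*. arXiv:2612.50848.
- Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2025). arXiv:2507.11780.
- Zrnic, T. and Candès, E. (2024). Active statistical inference. *ICML*.

## Appendix

**Notation.** Constants $C$ depend only on the fixed parameters of the problem, and $C_\xi$ may also depend on a small $\xi>0$. Unless $P$ is fixed, limits are uniform over $\mathcal P_\beta$, and "w.h.p." means with probability tending to one. Each step uses new participants. If step 3 or 4 would exceed its budget, we stop and return $\hat\omega=0$, $\hat s=s_n$. We show that this has vanishing probability.

A *pair* at $x$ is one treated and one control participant. By median of means, $C\delta^{-2}\log n$ pairs estimate $\tau(x)$ to within $\delta$ with probability at least $1-n^{-2}$.

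We use the following estimator of Blanchet and Glynn. Take i.i.d. variables with mean $v$ and bounded fourth central moment, a function $f$, and a *base size* $M$. Draw $j\ge1$ with probability $p_j\propto2^{-5j/4}$. Let $\bar U$ be the mean of $M$ variables, and let $U',U''$ be the means of two further batches of size $M2^{j-1}$. Set
$$\Delta_j=f\Big(\frac{U'+U''}2\Big)-\frac{f(U')+f(U'')}2,\qquad\hat f=f(\bar U)+\Delta_j/p_j. \tag{2}$$

**Lemma 2.** *The number of variables used has $L^{9/8}$ norm at most $CM$. If $f'$ and $f''$ are bounded, then $E\hat f=f(v)$ and $\mathrm{Var}\hat f\le C_f/M$. If $f$ is also bounded, then $E|\hat f|^{5/2}\le C_f$, and $E\hat f^2\le C_{f,c}/M^2$ whenever $f$ vanishes on $[v-c,v+c]$.*

*Proof.* The first claim holds because $\sum p_j2^{9j/8}<\infty$. Taylor's theorem gives $E\Delta_j^2\le C_f(M2^j)^{-2}$, and the means $E\Delta_j$ telescope to $f(v)-Ef(\bar U)$. The moment bounds follow from $\sum p_j^{-3/2}4^{-j}<\infty$, from $|\Delta_j|^{5/2}\le C_f\Delta_j^2$ for bounded $f$, and from $P(|\bar U-v|>c)\le Cc^{-4}M^{-2}$. ∎

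## A Proof of Theorem 1: Part I

### The audit

Let $r=n^{-0.28}$, and let $\delta_j=2^{-j}$ for $0\le j\le J$, where $\delta_J\in(r/2,r]$. Draw $N=\lceil n^{0.6}\rceil$ profiles from $P_X$, with effects $\tau_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. their empirical law is within $r$ of $G$ on every interval. Let $q_\pm$ be their order statistics of ranks $\lceil(1-\alpha\pm2r)N\rceil$. Then $q_-\le q\le q_+$.

All profiles start active. In round $j$:

- Re-estimate each active $\tau_i$ to within $\delta_j$. Inactive profiles keep their last estimate.
- Let $\eta_j^\pm$ be the order statistics of all current estimates at the two ranks above.
- Deactivate profiles whose estimate is more than $5\delta_j$ from $[\eta_j^-,\eta_j^+]$. Let $a_j$ be the fraction still active.

Finally set
$$\eta=\eta_J^-,\qquad K=\max\Big\{\max_j\frac{a_j+r}{\delta_j},\ \frac{\eta_J^+-\eta_J^-}r\Big\}\ge1.$$

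W.h.p. all estimates have the stated accuracy. Then $|\eta_j^\pm-q_\pm|\le\delta_j$, by induction. Indeed, a profile deactivated in an earlier round $j'$ has its estimate and its true effect on the same side of $[q_-,q_+]$, at distance more than $3\delta_{j'}$. Active estimates err by at most $\delta_j$.

It follows that every profile with $|\tau_i-\eta|\le2\delta_j$ is active after round $j$, so $P_X(|\theta|\le2\delta_j)\le K\delta_j$. Also $|\eta-q|\le2Kr$. Between $\eta$ and $q$, the absolute slope of $\Psi$ is at most the $G$-mass of the closed interval joining them. Hence
$$P_X(|\theta|\le t)\le Kt\quad(t\ge r),\qquad0\le\Psi(\eta)-\Psi(q)\le4K^3r^2. \tag{3}$$

Next draw $\lceil n^{0.1}\rceil$ new profiles and estimate $\vartheta$ at each to within $1/\log n$. Let $\rho$ be $1/\log n$ plus the fraction of estimates exceeding $-1/\log n$. By Hoeffding's inequality, w.h.p.
$$P_X(\vartheta>0)\le\rho\le P_X(\vartheta\ge-2/\log n)+2/\log n.$$

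### The regret

Condition on the learner and on an audit that leads to step 3 and satisfies these bounds. Let $M=\lceil\rho^{-2/3}\rceil$. At a new $X\sim P_X$, each pair gives an unbiased observation of $\vartheta(X)$. Apply (2) to these observations with $f(v)=v_+$, but set $\Delta_j=0$ without sampling if $M2^j>r^{-2}$. Call the result $H$.

Let $e_m$ be the error of a mean of $m\le r^{-2}$ observations. By (3), $E\min\{1,(m\vartheta^2)^{-1}\}\le2Km^{-1/2}$. Bounded fourth moments therefore give
$$E\big[|e_m|^k1\{|e_m|\ge|\vartheta|\}\big]\le CKm^{-(k+1)/2},\qquad k=1,2.$$
We use this bound three times.

- The difference $\Delta_j$ is bounded by the larger of the two batch errors, and vanishes unless that error is at least $|\vartheta|$. So $\sum_jE\Delta_j^2/p_j\le CKM^{-3/2}$.
- Splitting on the sign of $\vartheta$ gives $E\bar U_+^2\le C\rho+CKM^{-3/2}$.
- We have $0\le(\vartheta+e_m)_+-\vartheta_+-e_m1\{\vartheta>0\}\le|e_m|1\{|e_m|\ge|\vartheta|\}$. Telescoping gives $|EH-E\vartheta_+|\le CKr^2$.

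Thus $EH^2\le CK\rho$. Also $EH^4\le C+C\sum_{2^j\le r^{-2}}p_j^{-3}4^{-j}\le Cn^{0.98}$.

One copy of $H$ costs at most $CM$ participants on average, and never more than $Cr^{-2}$. Let $\bar H$ be the mean of $\lceil\sqrt\nu\,n/(C_1M)\rceil\ge n/(C\log n)$ copies. For large $C_1$, Chebyshev's inequality shows that the cost is at most $\sqrt\nu\,n$ w.h.p. For a constant $C_2$ determined by Assumption 2,
$$\mathrm{Var}\,\bar H\le C_2\sqrt\nu/n. \tag{4}$$

### Validity and efficiency

By (1) and (3), $\hat\omega-\mathrm{WTE}_\alpha$ is a bias $O(n^{-0.55})$ plus a sum of independent centered variables. The fourth moments of these variables total $O(n^{-2.01})$, and their total variance is $v_n=O(1/n)$.

Since $\nu\ge(\log n)^{-1/3}$, we have $\hat s^2\ge1/(Cn\log n)$, so the bias is $o(\hat s)$. The sample variance of $W$ errs by $O_P(n^{-1/2})$, so (4) gives $\hat s^2\ge(1-o_P(1))v_n$. If $v_n\ge1/(n\log^2n)$, Lyapunov's central limit theorem gives (a) conditionally on the audit. Otherwise Chebyshev's inequality does.

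When step 4 is used, Proposition 1 below gives (a) conditionally, since the remaining budget is $n-o(n)$. This proves (a). Part (b) holds by definition.

For (c), fix $P$. Assumption 3 gives $P_X(|\tau-q|\le t)\le C_Pt$ and, w.h.p., $|q_\pm-q|\le C_Pr$. A profile active after round $j$ lies within $7\delta_j$ of $[q_-,q_+]$. Hence $a_j\le C_P\delta_j$ and $K\le C_P$. The audit then costs $O(Nr^{-1}\log n)=o(n^{0.9})$ participants, so it finishes.

Since $\eta\to q$, $\hat\tau\to\tau$, and $G$ has no atom at $q$, both $\rho$ and $P_X(S\,\triangle\,\{\tau>q\})$ tend to zero in probability. So $\nu\to0$, step 3 is used w.h.p., $n'/n\to1$, and the error of $\bar H$ is $o_P(n^{-1/2})$. Finally $EW\to0$ and
$$EW^2=\hat c\,E\Big[1_S\sum_z\frac{\sigma_z^2+(\mu_z-\hat\mu_z)^2}{\hat\sigma_z}\Big]\to\alpha^2\sigma_\star^2.$$
The central limit theorem for $\bar W$ gives (c). ∎

## B Proof of Theorem 1: Part II

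Let $\lambda=\sqrt{2/(\pi e)}$. Define $u(z)=0$ for $z\le1$ and
$$u(z)=(z-1)^2+\int_1^z(z-y)^2e^{(y^2-1)/2}dy\quad(z>1),\qquad\Pi(x,t)=t\,u(x/\sqrt t).$$
On $z>1$, the function $u-zu'/2+u''/2$ has second derivative zero. At $1+$ it has value $1$ and slope $0$. Therefore $\Pi$ is $C^1$ and
$$\Pi_t+\tfrac12\Pi_{xx}=1\{x>\sqrt t\}\qquad(x\ne\sqrt t). \tag{5}$$
Let $Q(z)=\int_1^\infty e^{yz-y^2/2}y^{-3}dy$. As $z\to\infty$, we have $u(z)\sim2z^{-3}e^{(z^2-1)/2}$ and $Q(z)\sim\sqrt{2\pi}z^{-3}e^{z^2/2}$. Hence
$$u(z)/Q(z)\to\lambda. \tag{6}$$

Consider the following rule for i.i.d. $N(v,1)$ variables with partial sums $S_i$. Reject at time $k$ if $S_k\ge B\sqrt k$. Otherwise reject at the first $i\in[k,\bar k]$ with $S_i\le\sqrt i$, and pass if there is none. Let $p(v)$ be the probability of passing, $c_0$ the expected sample size at $v=0$, and $b=\bar k^{-1/2}$.

**Lemma 3.** *For every small $\xi>0$ there are $k,\bar k,B$ such that*
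$$k+\bar k\,p(0)\le\xi^2c_0,\qquad\lambda\int_b^\infty p(v)v^{-3}dv>(1-\xi)c_0.$$

*Proof.* Let $\mathsf B$ be Brownian motion, $\zeta_t=\mathsf B_t/\sqrt t$, and $T=\inf\{t\ge1:\zeta_t\le1\}$. Optional stopping of $\mathsf B_t^2-t$ gives
$$t\,E[\zeta_t^2-1;T>t]=E[\mathcal N^2-1;\mathcal N>1].$$
By the Brownian bridge representation, $P(T>t\mid\zeta_t=z)$ is nondecreasing in $z$, and it vanishes for $z\le1$. So $E[\zeta_t^2-1\mid T>t]\ge E[\mathcal N^2-1\mid\mathcal N>1]$, which yields $tP(T>t)\le1$.

On the other hand $ET=\infty$. Otherwise Wald's identity would give $0=E(\mathsf B_T^2-T)=E[\mathcal N^2-1;\mathcal N\le1]<0$.

Fix an integer horizon $\bar t$. By (5), $\Pi(\mathsf B_t,t)-t$ stopped at $T$ is a local martingale on $[1,\bar t]$. It is a true martingale, because by (6) it is dominated by $C\bar t$ plus a multiple of the stopped martingale $\int_{\bar t^{-1/2}}^\infty e^{v\mathsf B_t-v^2t/2}v^{-3}dv$. Using $u\le(1+\xi/4)\lambda Q+C_\xi$ and the Cameron–Martin formula,
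$$E(T\wedge\bar t)-1\le\bar t\,E[u(\zeta_{\bar t});T>\bar t]\le(1+\xi/4)\lambda\int_{\bar t^{-1/2}}^\infty P_v(T>\bar t)v^{-3}dv+C_\xi,$$
where $P_v$ denotes drift $v$.

The left side diverges with $\bar t$. So for large $\bar t$ both claims hold strictly for the continuous rule with $k=1$, $\bar k=\bar t$ and $B=\infty$.

Brownian motion crosses the boundary immediately after touching it. By dominated convergence, the claims persist for large finite $B$ and monitoring on a fine grid of mesh $1/k$. They are invariant under Brownian scaling, which makes the mesh one. ∎

A *$\delta$-reading* at $x$ enrolls $\lceil\bar\sigma_z\bar\sigma/\delta^2\rceil+1$ participants in arm $z$ and computes $(\bar Y_1-\bar Y_0-\eta)/\delta$. This has variance at most one. We add centered Gaussian noise of variance $(1-\hat v)_+$, where $\hat v$ is the usual estimate of that variance.

A reading costs at most $\bar\sigma^2\delta^{-2}+4$ participants. It has mean $v=\theta(x)/\delta$, variance at most two, and bounded fourth central moment. By the theorems of Lyapunov and Slutsky, applied along subsequences, its error tends in law to $N(0,1)$ as $\delta\to0$, uniformly in $x,\eta,P$.

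The function $p$ is smooth and positive. Choose a smooth $\chi$ with values in $[0,1]$ and compact support in $(b,\infty)$ such that $A=\int\chi p\,v^{-3}dv\ge(1-\xi)c_0/\lambda$. Put $f(v)=\chi(v)p(v)/(Av)$. Then
$$\int f(v)v^{-2}dv=1,\qquad\int\frac{f(v)^2}{p(v)}\frac{dv}v\le\frac{\lambda}{(1-\xi)c_0}. \tag{7}$$

**Lemma 4 (probe).** *Let $M=\lceil(\log n)^{3/4}\rceil$. There are a constant $B'=B'(\xi)$ and a procedure using $\delta$-readings at $x$ whose output $\Xi$ satisfies the following, for all small $\delta$ and large $n$.*

1. *$E\Xi=f(v)$ and $E|\Xi|^{5/2}\le C_\xi$.*
2. *$E\Xi^2\le(1+C\xi)f(v)^2/p(v)+C_\xi M^{-1}1\{1/B'\le v\le B'\}+C_\xi M^{-2}$.*
3. *The number of readings has $L^{9/8}$ norm at most $C_\xi M$, and mean at most*
$$c_0(1\{|v|\le1\}+C\xi)+C_\xi Mv^{-2}1\{|v|>1/B'\}.$$

*Proof.* A *screen* first runs the rule of Lemma 3 on readings. If that passes, it takes batches of $\lceil64\bar k2^i/\xi\rceil$ readings for $i=1,\dots,\lceil\log_2M\rceil$. It rejects at the first batch with mean at most $b/2$, and accepts if there is none. A screen uses at most $C_\xi M$ readings. Let $\pi$ be its acceptance probability.

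If $v\ge b$, Chebyshev's inequality shows that the batches reject with probability at most $\xi$. So on the support of $f$ we have $\pi\ge(1-2\xi)p(v)\ge\pi_0$, for a constant $\pi_0>0$. If $|v|\le b/4$, each batch passes with probability at most $1/4$. The batches then use at most $C\bar k/\xi$ readings on average, and $\pi\le M^{-2}$.

Let $\iota$ be a smooth compactly supported function with $\iota(y)=1/y$ on $[\pi_0,1]$. Run one screen. If it rejects, set $\Xi=0$. Otherwise set $\Xi=\hat\iota\hat f$, where both factors come from (2) with new data:

- $\hat f$ uses readings and base size $M$.
- $\hat\iota$ uses acceptance indicators of repeated screens at $x$, with a constant base size so large that $\mathrm{Var}\,\hat\iota\le\xi$.

Then $E\Xi=\pi\iota(\pi)f(v)=f(v)$ and $E\Xi^2\le\pi(\iota(\pi)^2+\xi)E\hat f^2$. For large $B'$, Lemma 2 gives claims 1 and 2 and the norm bound in claim 3.

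For the mean, enlarge $B'$ if necessary. When $|v|\le1/B'$, continuity in $v$ bounds the mean by $(1+\xi)c_0+Cp(0)\bar k/\xi+C_\xi/M\le(1+C\xi)c_0$. When $|v|\ge B'$, the first look is survived with probability at most $C_\xi v^{-2}$, so the mean is at most $k+C_\xi Mv^{-2}$. In between it is at most $C_\xi M$. ∎

## C Proof of Theorem 1: Part III

**Proposition 1.** *There is a design with at most $n$ participants that satisfies Theorem 1(a) with $\hat s=s_n$.*

By a diagonal argument, it suffices to prove this with $(1+C\xi)s_n$ in place of $s_n$, for each small fixed $\xi$.

### Locating the threshold

Let $\varepsilon=n^{-1/2}(\log n)^{1/4}$. We find $\eta$ with $\Psi(\eta)\le\Psi(q)+\varepsilon$ w.h.p.

The right derivative of $\Psi$ is $-D$, where $D(y)=P_X(\tau>y)-\alpha$. Apply Lemma 2 at a random profile to a smooth step that rises from $0$ to $1$ on $[-1,1]$, using $\delta$-readings centered at $y$. After subtracting $\alpha$, this estimates a number $\tilde D(y)\in[D(y+\delta),D(y-\delta)]$ without bias, with variance at most $C$ and expected cost at most $C\delta^{-2}$.

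Maintain an interval $I\ni q$, a tolerance $g$, and a point $c$ with $|D(c)|\le6g$. Start from $I=[-2R,2R]$, $g=1$, $c=0$. In each round, let $y$ be the midpoint of $I$, let $\delta=|I|/8$, and estimate $\tilde D(y\pm\delta)$ to within $g$.

- If the estimate at $y-\delta$ exceeds $2g$, then $D(y-2\delta)>0$. Drop the left quarter of $I$.
- Otherwise, if the estimate at $y+\delta$ is below $-2g$, drop the right quarter.
- Otherwise $|D(y)|\le3g$. Set $c=y$ and halve $g$.

Each round multiplies $g|I|$ by $3/4$ or $1/2$. Stop when $6g|I|\le\varepsilon$, and let $\eta$ be the point of $I$ nearest to $c$. It lies between $c$ and $q$, so convexity gives $\Psi(\eta)-\Psi(q)\le6g|I|$.

Allow each round failure probability $\varepsilon(\log n)^{-1/4}/(g|I|)$, using Chebyshev's inequality. Summing geometric series, the total failure probability is $o(1)$ and the expected cost is $O(\varepsilon^{-2}(\log n)^{1/4})=o(n)$.

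Comparing $\Psi(\eta)$ with $\Psi(\eta\pm t)$ gives, for $t>0$,
$$P_X(\theta>t)\le\alpha+\varepsilon/t,\qquad P_X(\theta<-t)\le1-\alpha+\varepsilon/t. \tag{8}$$

### Splitting into scales

If $\beta>0$, let $e_n=n^{-\beta/(2\beta+d)}\log^2n$. Estimate $\tau$ on a grid of mesh $(e_n/C)^{1/\beta}$ and interpolate by piecewise polynomials. This gives $\tilde\tau$ with $\|\tilde\tau-\tau\|_\infty\le e_n$ w.h.p., at cost $O(e_n^{-2-d/\beta}\log n)=o(n)$. If $\beta=0$, take $\tilde\tau=0$ and $e_n=2R$. From now on, condition on accurate $\eta$ and $\tilde\tau$.

Set
$$\delta_0=n^{-1/2}e^{(\log n)^{1/4}},\qquad\delta_1=e_n(\log n)^{-1/4},\qquad L=\log\frac{\delta_1}{\delta_0}\sim\frac{d\log n}{2(2\beta+d)}.$$
For $\ell\in[0,1]$, let $\delta_\ell=\delta_0e^{L\ell}$. With $a=\alpha(1-\alpha)$ and $\gamma=1-2\alpha$, define
$$m(\ell)=\sqrt{\gamma^2+\xi+4a\ell},\qquad w(\ell)=\tfrac12\big(1-\gamma/m(\ell)\big)\in[0,1].$$

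The function $\psi(v)=\int_{|v|}^\infty f(y)y^{-2}dy$ is smooth, compactly supported, and equal to one near zero. The derivative of $\theta\psi(\theta/\delta)$ in $\log\delta$ is $\delta\{f(\theta/\delta)-f(-\theta/\delta)\}$. Therefore
$$\begin{aligned}\theta_+={}&L\int_0^1\delta_\ell\big\{(1-w)f(\theta/\delta_\ell)+wf(-\theta/\delta_\ell)\big\}d\ell\\&+\int_0^1w\,\partial_\ell[\theta\psi(\theta/\delta_\ell)]\,d\ell+\theta_+\psi(\theta/\delta_0)+\theta_+\{1-\psi(\theta/\delta_1)\}.\end{aligned} \tag{9}$$

### The last three terms

Let $g$ be smooth and compactly supported, and let $\mathfrak m$ be a signed measure on scales. Draw scales from a Poisson process of intensity $n_1\delta^2|\mathfrak m|(d\delta)/\|\mathfrak m\|$. For each, apply Lemma 2 with base size one at a new profile, and weight by inverse intensity. This estimates $E\int\delta g(\theta/\delta)\,\mathfrak m(d\delta)$ without bias, with expected cost $O(n_1)$ and variance $O(\|\mathfrak m\|^2/n_1)$.

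After integration by parts, the second term of (9) has this form, with $g(v)=v\psi(v)$ and $\|\mathfrak m\|\le3$. The third equals $\int_{n^{-1/2}}^{\delta_0}f(\theta/\delta)\,d\delta+O(n^{-1/2})$, which has this form with $\|\mathfrak m\|=(\log n)^{1/4}$.

The fourth term equals $\theta$ where $\tilde\tau-\eta>2e_n$, and we estimate that part with single pairs. It vanishes where $\tilde\tau-\eta<-2e_n$. Elsewhere $|\theta|\le3e_n$. There Lemma 2, applied to $v_+(1-\psi(v))$, gives unbiased estimates with second moment $O(e_n^2)$ and cost $O(\delta_1^{-2})$.

Give each part expected cost $O(n_1)$, with $n_1=n(\log n)^{-1/4}$. The total variance is $O((\log n)^{3/4}/n)$. So the means of these three terms are estimated to within $o_P(s_n)$, at cost $o_P(n)$.

### The first term

Let $\kappa=\int_0^1\delta_\ell^2/m(\ell)\,d\ell$. Draw $X\sim P_X$, and draw $\ell$ with density $\delta_\ell^2/(\kappa m(\ell))$. Run a probe at $X$ with scale $\delta_\ell$, negating all its readings with probability $w(\ell)$. Set $H=\kappa Lm(\ell)\Xi/\delta_\ell$, and let $\Gamma$ be the number of participants used. Then $E[H\mid X]$ is the first term of (9).

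Let $m_\theta$ be $m$ evaluated at $L^{-1}\log(|\theta|/\delta_0)$, clipped to $[0,1]$. Define
$$\mathsf v(\theta)=\tfrac12(m_\theta+\gamma\,\mathrm{sign}\,\theta)\,1\{|\theta|>b\delta_0\},\qquad\mathsf c(\theta)=\tfrac12(m(1)-m_\theta).$$

Integrate the bounds of Lemma 4 over $\ell$, using $|d\ell|=|dv/v|/L$. The term $f^2/p$ is nonzero only where $|\theta|>b\delta_0$ and $m(\ell)=m_\theta+o(1)$, and (7) bounds its integral. The remainders are negligible because $M/L\to0$ and $L/M^2\to0$. Since $a\int_\ell^1d\ell'/m(\ell')=(m(1)-m(\ell))/2$, for large $n$ we obtain
$$EH^2\le\frac{\kappa L\lambda}{c_0}(E\mathsf v+C\xi),\qquad E\Gamma\le\frac{\bar\sigma^2c_0}{\kappa a}(E\mathsf c+C\xi).$$

Note that $m(1)\le1+\xi$ and $m(0)\ge|\gamma|$. So $\mathsf v+\mathsf c-\xi$ is at most $1-\alpha$ when $\theta>b\delta_0$, at most $\alpha$ when $\theta<-b\delta_0$, and at most $\min(\alpha,1-\alpha)$ otherwise. By (8) and $\varepsilon=o(\delta_0)$,
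$$E\mathsf v+E\mathsf c\le2a+\xi+o(1). \tag{10}$$
The arithmetic–geometric mean inequality now gives
$$EH^2\,\big(E\Gamma+\xi\bar\sigma^2c_0/\kappa\big)\le(1+C\xi)\lambda aL\bar\sigma^2\sim(1+C\xi)\alpha^2ns_n^2. \tag{11}$$

It remains to choose the number of probes. Lemma 4 gives
$$E\Gamma^{9/8}\le C_\xi M^{9/8}\delta_0^{-1/4}/\kappa,\qquad E|H|^{5/2}\le C_\xi\kappa^{3/2}L^{5/2}\delta_0^{-1/2}.$$
The von Bahr–Esseen inequality states that $E|\sum X_i|^{9/8}\le2\sum E|X_i|^{9/8}$ for independent centered variables. Since $n\delta_0^2$ exceeds every power of $\log n$, the cost of any $O(n\kappa)$ probes is within $o_P(n/\log n)$ of its mean.

A pilot of $\lceil n\kappa/\log n\rceil$ probes therefore gives $\hat\Gamma=E\Gamma+o_P(1/\kappa)$ at cost $o_P(n)$. Average
$$N=\Big\lfloor\frac{(1-\xi)n}{\hat\Gamma+\xi\bar\sigma^2c_0/\kappa}\Big\rfloor$$
new copies of $H$. W.h.p. $N\asymp n\kappa$ and the total budget is respected.

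By (11), the variance of the average is at most $(1+C\xi)\alpha^2s_n^2$. Also $N^{-3/2}E|H|^{5/2}=o(s_n^{5/2})$. Lyapunov's theorem gives the required normal tail bound, and Chebyshev's inequality covers subsequences with variance $o(s_n^2)$.

Let $\hat\omega$ be $\eta$ plus $\alpha^{-1}$ times the sum of the four estimates. This proves Proposition 1 and completes Theorem 1. ∎

## D Proof of Theorem 2

### A least favorable family

Rescale so that $\bar\sigma=1$, and fix a small $\xi$. Partition $[0,1]^d$ into cubes of side length of order $n^{-1/(2\beta+d)}$. In cube $k$ place a rescaled copy $\varphi_k$ of a smooth bump with values in $[0,1]$, equal to one outside a fraction $\xi$ of the cube.

Let $\tau=\sum_k\theta_k\varphi_k$. Take Gaussian outcomes with variances $\bar\sigma_z^2$ and means $(2z-1)\bar\sigma_z\tau$. An observation at $x$ in cube $k$, in either arm, is then equivalent to $Y'=\theta_k\varphi_k(x)+N(0,1)$.

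In this appendix, set
$$\delta_0=n^{-1/2+\xi},\quad\delta_1=n^{-\beta/(2\beta+d)-\xi},\quad L=\log(\delta_1/\delta_0),\quad a=(1-\xi)\alpha(1-\alpha).$$
Let $G_0$ be the symmetric law on $\{0\}\cup\{\delta_0<|\theta|<\delta_1\}$ for which $m(r)=G_0(|\theta|\le r)$ satisfies
$$m(\delta_0e^{L\ell})^2=1-4a+4a\ell,\qquad\ell\in[0,1].$$
Off zero, its density is $a/(L\,m(|\theta|)\,|\theta|)$. Each open half-line has a fixed mass below $\min(\alpha,1-\alpha)$. The function $m$ is bounded below by a positive constant, and is $C_\xi/L$-Lipschitz in $\log r$.

Let $\dot G$ have density $\theta^{-2}$ on $\delta_0<|\theta|<\delta_1$, and an atom at zero that makes its total mass zero. Put
$$g=d\dot G/dG_0,\qquad\kappa^2=\lambda a/(nL),\qquad G_h=G_0+h\kappa\dot G.$$
Since $\|g\|_\infty\le C_\xi L/\delta_0$, we have $\kappa\|g\|_\infty\to0$ and $\|g\|_\infty^2=o(n)$. In particular, for fixed $h$, $G_h$ is eventually a probability.

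Draw the $\theta_k$ independently from $G_h$. The Hölder norm of $\tau$ is $O(n^{-\xi})$, so the resulting law is in $\mathcal P_\beta$. W.h.p. $P_X(\tau>0)<\alpha$ and $P_X(\tau<0)<1-\alpha$. In that case $q=0$ and $\alpha\,\mathrm{WTE}_\alpha=\sum_k(\theta_k)_+E\varphi_k$. This sum has variance $O(n^{-1-2\xi})$, and $\int\theta_+d\dot G=L$. Thus, for deterministic $w_n\to0$,
$$\mathrm{WTE}_\alpha=w_n+hc_n+o_P(s_n),\qquad c_n=\frac{\kappa L}\alpha\sum_kE\varphi_k=(1+O(\xi))s_n. \tag{12}$$

For any design, let $x_k=\sum_i\varphi_k(X_i)Y_i'$ and $t_k=\sum_i\varphi_k(X_i)^2$, so that $\sum t_k\le n$. Define
$$\Lambda(x,t)=\int e^{\theta x-\theta^2t/2}dG_0,\qquad D(x,t)=\int e^{\theta x-\theta^2t/2}d\dot G,\qquad A_k=\frac D\Lambda(x_k,t_k).$$
The likelihood ratio of the data under prior $G_h$ to prior $G_0$ is $\prod_k(1+h\kappa A_k)$. We work under $G_0$. The posterior is then a product measure, and $A_k$ is the posterior mean of $g(\theta_k)$.

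### Bounding the information

Let $W(x,t)=m(t^{-1/2})\Pi(|x|,t)/\Lambda(x,t)$, with $W(0,0)=0$.

**Lemma 5.** *For large $n$ and all $x$ and $t>0$,*
$$(D/\Lambda)^2\le(1+C\xi)\frac L{\lambda a}W+C_\xi t.$$

*Proof.* Put $z=|x|/\sqrt t$, $J=(\delta_0\sqrt t,\delta_1\sqrt t)$ and $F(y)=2\cosh(yz)e^{-y^2/2}$. Then
$$D=\sqrt t\int_J\frac{F(y)-2}{y^2}dy,\qquad\Lambda=m(0)+\frac aL\int_J\frac{F(y)}{m(y/\sqrt t)\,y}dy.$$
For $z$ below a large constant $z_0(\xi)$, we have $|D|\le C_\xi\sqrt t$, which suffices.

For $z>z_0$, write $D=D_1+D_2$, where $D_1=\sqrt t\int_{J\cap[1,\infty)}Fy^{-2}dy$. Then $D_2^2\le Cte^{2z}\le C_\xi\Pi(|x|,t)$. By Cauchy–Schwarz,
$$\frac{D_1^2}\Lambda\le\frac{tL}a\int_{J\cap[1,\infty)}F(y)\,m(y/\sqrt t)\,y^{-3}dy.$$
The range $y>L$ contributes at most $Ct\Lambda$. On $y\le L$ we have $m(y/\sqrt t)\le(1+o(1))m(t^{-1/2})$. Also, by (6),
$$\int_1^\infty Fy^{-3}dy\le Q(z)+1\le(1+\xi)u(z)/\lambda.$$
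Combine these bounds with $D^2\le(1+\xi)D_1^2+(1+1/\xi)D_2^2$, and use $L\to\infty$. ∎

**Lemma 6.** *There is a constant $I=1+O(\xi)$ such that, under any design, $\kappa^2\sum_kA_k^2\le I-\xi$ w.h.p. and $E\kappa^2\sum_kA_k^2=O(1)$.*

*Proof.* By (5), Itô's formula and Fatou's lemma,
$$E\,\Pi(|x+\sqrt s\,\mathcal N|,t+s)\le\Pi(|x|,t)+s\qquad(t>0).$$
Averaging over $x\sim N(0,t)$ shows that the finite number $Eu(|\mathcal N|)$ is at most one. So the inequality also holds at $x=t=0$.

By symmetry, with $\mathcal E$ a standard exponential variable,
$$\Lambda(x,t)\ge\Lambda(0,t)=E\,m(\sqrt{2\mathcal E/t})\ge m(t^{-1/2})-C_\xi/L.$$

Suppose an observation raises $t$ by $s$. The increment of $x$ has density $\Lambda(x+\cdot,t+s)/\Lambda(x,t)$ relative to $N(0,s)$. Since $m(t^{-1/2})$ is nonincreasing in $t$, the two displays bound the conditional drift of $W$ by $(1+o(1))s$.

By Jensen's inequality, the same bound holds for $\bar W=\min(W,\|g\|_\infty^2)$. Thus the total positive drift of $\sum_k\bar W_k$ is at most $\bar n=(1+o(1))n$. The process starts at zero and stays nonnegative, so its expected total negative drift is also at most $\bar n$.

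Only one coordinate moves at each step. Telescoping the squares $\bar W_k^2$ therefore bounds the expected sum of squared increments by $3\|g\|_\infty^2\bar n=o(n^2)$. Hence $\sum_k\bar W_k\le n+o_P(n)$, and its mean is at most $\bar n$.

Finally $A_k^2\le\|g\|_\infty^2$, so Lemma 5 holds with $\bar W$ in place of $W$. Sum over $k$, and use $\kappa^2L/(\lambda a)=1/n$ and $\kappa^2n\to0$. ∎

### Proof of the main result

The process $N=\kappa\sum_kA_k$, indexed by enrollment step, is a martingale starting at zero with jumps at most $2\kappa\|g\|_\infty\to0$. Let $[N]$ be its quadratic variation. The difference $\kappa^2\sum_kA_k^2-[N]$ is a martingale with variance at most $4\kappa^2\|g\|_\infty^2E[N]\to0$. By Lemma 6, $[N]\le I$ w.h.p.

Give the analyst one extra Gaussian observation $O$, with variance $(I-[N])_+$ and mean $h(I-[N])_+$. This can only help her. The log likelihood ratio becomes
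$$h(N+O)-h^2I/2+o_P(1).$$
Split $O$ into $n$ Gaussian increments of equal variance. The resulting martingale has maximal jump tending to zero in $L^2$, and quadratic variation tending to $I$ in probability. Hence $N+O\Rightarrow N(0,I)$ (McLeish, 1974).

The enlarged experiments are thus locally asymptotically normal with information $I$. By the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5), every estimator of $h$ has asymptotic maximal risk at least $E\,l(\mathcal N/\sqrt I)$. Apply this to $(\hat\omega-w_n)/c_n$, use (12), and let $\xi\to0$. This proves (a) for bounded losses, and truncation gives the general case.

For (b), add the known constant $\xi s_n-w_n$ to $\mu_1$. By (12), the null holds w.h.p. under $G_0$. The alternative holds w.h.p. under $G_{-h'}$, for a fixed $h'=h+O(\xi)$. Local asymptotic normality and the Neyman–Pearson lemma bound the power by $\Phi(h'\sqrt I-z_a)+o(1)$. Let $\xi\to0$.

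For (c), each standardized observation under $P_h$ is either $N(h/\sqrt n,1)$ or has a law free of $h$. Every design can therefore be simulated from $n$ independent $N(h/\sqrt n,1)$ variables.

Evaluating the effect on the subpopulation $\{\tau>q\}$ bounds $\mathrm{WTE}_\alpha(P_h)$ from below, and evaluating the dual at $q$ bounds it from above. By Assumption 3 the two bounds differ by $O(1/n)$, so
$$\mathrm{WTE}_\alpha(P_h)=\mathrm{WTE}_\alpha(P)+h\sigma_\star/\sqrt n+O(1/n).$$
The same minimax theorem gives (c). ∎
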